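# Stability Margin Scaling Laws for Mistuned Lattice Formations with Orientation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ double-integrator vehicles on a square $D$-dimensional lattice with reference vehicles on one face, under relative position and absolute velocity feedback. Mistuning, which puts more weight on the front neighbor than on the back neighbor, is known to improve the stability margin. It presumes that every vehicle can tell these neighbors apart. We determine how far this requirement can be relaxed.

Suppose each vehicle interchanges its two neighbors along each axis independently, with a fixed probability in $(0,1/2)$. Among all position gains within 50% of nominal, chosen before the errors occur, the best margin has order $(\log N)^{-2/D}$ with high probability. If instead $M$ vehicles are misoriented in the worst possible way, it has order $M^{-2/D}$.

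Mistuning remains useful even when the error probability is $(1-m)/2$ with $m$ arbitrarily small. For $D\ge3$, mistuning of amplitude $\varepsilon\le c(\log N)^{-1/D}$ gives, with high probability, a margin of order $N^{-2/D}+(m\varepsilon)^2$, uniformly in $m$. The same law holds for $D=1,2$ with smaller amplitudes.

## I. Introduction

We consider a large group of vehicles that must hold a prescribed geometry while moving at constant velocity. Each vehicle measures its own velocity and its position relative to its neighbors in an information graph. The graph is a $D$-dimensional lattice, and the desired trajectory enters through reference vehicles on one face. The asymptotic decay rate of the tracking errors is the *stability margin*.

Hao, Barooah and Mehta [1] showed that on a square lattice the margin of symmetric control has order $N^{-2/D}$. They improved it by *mistuning*: each vehicle slightly raises its gain toward the reference face and lowers its gain in the opposite direction. They noted that, besides the amplitude, a vehicle needs only to know which of its neighbors is in front and which is behind.

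Symmetric control needs no such knowledge. It also need not be physically evident, since the axes of the information graph may be unrelated to directions in space. A vehicle that gets it wrong works against the design. This paper asks how reliable the orientation must be, and what the best margin is when it is unreliable.

### A. Related literature

Mistuning was introduced for platoons in [2] and extended to lattices in [1]. To first order in the amplitude $\varepsilon$, it adds a term of order $\varepsilon N^{-1/D}$ to the margin. Hao and Barooah [3] later proved that a fixed amplitude keeps the margin bounded away from zero as $N\to\infty$; see [4] for consensus networks. All these designs assume exact orientation.

With random errors, the gain matrix generates a random walk in a random environment. Our upper bounds use the classical idea that a rare region can trap such a walk [5], [6]. The closest result is due to Sznitman [5], who found the scale $(\log N)^{-2/D}$ in slowdown estimates for walks whose sites are all neutral or biased forward. Here almost half of the sites may be biased backward, and the gains are to be optimized.

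The standard perturbative criteria for forward motion [7], [8] require a mean drift of at least a fixed power of the disorder. The multiscale analyses in [9], [10] treat isotropic environments with no mean drift. We borrow from the latter the use of symmetry within an induction on scales. We also use the idea of removing a drift by a change of coordinates [11], that of transferring regularity from the Laplacian [12], and Talagrand's concentration inequality [13].

### B. Contributions of this paper

First, we find the order of the best margin over all position gains within 50% of nominal. It is $(\log N)^{-2/D}$ for independent errors of fixed probability, and $M^{-2/D}$ for $M$ worst-case errors. Thus no such design has a size-independent margin under independent errors, but the loss can be kept logarithmic. The fixed-amplitude design of [3] does not attain this optimum.

Second, we show that for small amplitudes only the *average* orientation matters, however close to zero it is. For $D\ge3$, the result resolves mean drifts as small as $\exp(-c\varepsilon^{-D})$. It implies that a higher-dimensional information graph tolerates poor orientation much better than a platoon does.

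Section II states the problem and the results. Section III reduces the margin to an eigenvalue of the gain matrix. Sections IV and V prove the upper and lower bounds, and Section VI discusses their scope.

## II. Problem statement and main results

### A. Problem statement

The $N=n^D$ vehicles occupy $\Lambda=\{0,\dots,n-1\}^D$. The reference vehicles occupy the adjacent face $x_1=n$. As in [1], the tracking errors obey

$$\ddot{\tilde p}_x=-k_0\sum_{e}k_e(x)\,(\tilde p_x-\tilde p_{x+e})-b_0\dot{\tilde p}_x,\qquad x\in\Lambda. \tag{1}$$

Here $k_0,b_0>0$ are fixed and $e$ runs over $\pm e_1,\dots,\pm e_D$. Terms for missing neighbors are omitted, and $\tilde p=0$ at reference vehicles. The stability margin is $S=-\max\operatorname{Re}s$, taken over the closed-loop eigenvalues $s$.

**Definition 1.** A *design* gives each vehicle $2D$ intended gains in $[1/2,3/2]$, one for each direction. It may depend on the vehicle, on $N$ and on the parameters of the error model, but not on the realized errors. The *uniform design* of amplitude $\varepsilon\in[0,1/2]$ has gains $1\pm\varepsilon$ in the directions $\pm e_1$ and gain $1$ in all other directions.

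The uniform design is the one studied in [1], [3].

**Definition 2.** An *error pattern* is a family of signs $\sigma_x^d$, with $x\in\Lambda$ and $1\le d\le D$. The gains $k_{\pm e_d}(x)$ in (1) are the intended ones if $\sigma_x^d=1$, and are interchanged if $\sigma_x^d=-1$.

- Under *random errors of reliability* $m\in(0,1]$, the signs are independent with mean $m$.
- Under *$M$ arbitrary errors*, at most $M$ vehicles have a negative sign.

The uniform design is affected only by $\sigma_x:=\sigma_x^1$.

Positive constants $c,C$ may change from line to line. They depend only on $D,k_0,b_0$, unless a subscript indicates otherwise, and $\asymp$ denotes equality up to such constants. "With high probability" (w.h.p.) means with probability at least $1-1/N$ for all $N\ge N_0$, where $N_0$ has the same dependence as the constants.

### B. Main result I: Best stability margin with orientation errors

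**Theorem 1.** *Let $D\ge1$.*

*(a) Consider random errors of fixed reliability $m\in(0,1)$. Each design satisfies*
$$S\le C_m(\log N)^{-2/D}\quad\text{w.h.p.}$$
*The uniform design with $\varepsilon=c_m(\log N)^{-1/D}$ satisfies $S\ge c'_m(\log N)^{-2/D}$ w.h.p.*

*(b) Under $M$ arbitrary errors, $1\le M\le N$,*
$$\max_{\text{designs}}\ \min_{\text{patterns}}S\asymp M^{-2/D},$$
*and a uniform design attains this order.*

The law $N^{-2/D}$ of symmetric control therefore persists, with $N$ replaced by $\log N$ or by $M$. The next result shows that a fixed amplitude gives a strictly worse order.

**Proposition 1.** *Fix $m\in(0,1)$ and $\varepsilon\in(0,1/2]$. With constants depending on $m$ and $\varepsilon$, the uniform design satisfies, w.h.p.,*
$$S\le CN^{-c}\quad(D=1),\qquad S\le C\Big(\frac{\log\log N}{\log N}\Big)^{2/(D-1)}\quad(D\ge2).$$

### C. Main result II: Stability margin with nearly uninformative orientation

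We now allow $m$ to depend on $N$. Define
$$\kappa_1(m)=m,\qquad \kappa_2(m)=\frac1{1+\log(1/m)},\qquad \kappa_D(m)=1\quad(D\ge3).$$

**Theorem 2.** *There is a constant $c_*>0$ with the following property. For every $m\in(0,1]$ and every*
$$0\le\varepsilon\le c_*\,\kappa_D(m)\,(\log N)^{-1/D}, \tag{2}$$
*the uniform design under random errors satisfies, w.h.p.,*
$$S\asymp N^{-2/D}+(m\varepsilon)^2 .$$
*The constants and $N_0$ do not depend on $m$ or $\varepsilon$.*

In this range the margin has the same order as that of a correctly oriented formation with amplitude $m\varepsilon$. Taking equality in (2) gives the following.

**Corollary 1.** *For every $m\in(0,1]$, a uniform design achieves, w.h.p.,*
$$S\ge\frac{c\,m^4}{\log^2N}\ \ (D=1),\qquad S\ge\frac{c\,m^2}{(1+\log\frac1m)^2\log N}\ \ (D=2),\qquad S\ge\frac{c\,m^2}{(\log N)^{2/D}}\ \ (D\ge3).$$

The fourth power for platoons cannot be improved.

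**Theorem 3.** *Let $D=1$ and $N^{-1/3}\le m\le1/2$. Each design satisfies $S\le Cm^4/\log^2N$ w.h.p.*

**Remark 1.** For $D\ge3$, mistuning beats symmetric control by an unbounded factor as soon as $m\gg(\log N/N)^{1/D}$. A margin of order $N^{-1/D}$, the rate proposed in [1], requires only that each vehicle be right with probability $\frac12+N^{-1/(2D)}(\log N)^{1/D}$.

## III. Closed-loop dynamics: Gain matrix and corrected coordinates

### A. Reduction to the gain matrix

Write (1) as $\ddot{\tilde p}+b_0\dot{\tilde p}+k_0K\tilde p=0$. The closed-loop eigenvalues solve $s^2+b_0s+k_0\lambda=0$, where $\lambda$ is an eigenvalue of $K$.

The matrix $K$ is an irreducible nonsingular M-matrix. By Perron–Frobenius theory [14], it has a real eigenvalue $\lambda_1\in(0,3D]$, and $\operatorname{Re}\lambda\ge\lambda_1$ for every eigenvalue. The following two tests hold.

- If $\varphi>0$ and $K\varphi\ge a\varphi$, then $\lambda_1\ge a$.
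- If $f\ge0$, $f\ne0$, and $Kf\le af$ wherever $f>0$, then $\lambda_1\le a$.

On $\mathbb Z^D$, put $\nabla_ef(x)=f(x+e)-f(x)$, $\Delta=\sum_e\nabla_e$ and $\partial=\nabla_{e_1}-\nabla_{-e_1}$. Norms of $\nabla f$ include a maximum over $e$. The kernel of $e^{t\Delta}$ is a product of symmetric unimodal probability kernels of height at most $Ct^{-1/2}$. Hence, in any translation-invariant norm used below,

$$\|\nabla e^{t\Delta}f\|\le Ct^{-1/2}\|f\|,\qquad \|\Delta e^{t\Delta}f\|\le Ct^{-1}\|f\|. \tag{3}$$

Orientation errors can give $K$ complex eigenvalues. The next lemma shows that these are harmless for small amplitudes.

**Lemma 1.** *For every design and pattern, $S\le2k_0\lambda_1/b_0$. There is $\varepsilon_0>0$ such that the uniform design with $\varepsilon\le\varepsilon_0$ has $S\ge c\lambda_1$ for every pattern.*

*Proof.* The first claim follows by solving $s^2+b_0s+k_0\lambda_1=0$. For the second, we show that every eigenvalue $\lambda=\mu+\mathrm i\omega$ satisfies

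$$8k_0\omega^2\le b_0^2\mu. \tag{4}$$

Let $K_0$ be the symmetric matrix obtained for $\varepsilon=0$. Then $|\omega|\le\|K-K_0\|_2\le C\varepsilon$. Odd reflection in the reference face and even reflection in the other faces transfer (3) to $e^{-tK_0}$. Both semigroups contract the maximum norm. So for $t'=(1+\theta)t$ with $0<\theta<1$,
$$\|e^{-tK}-e^{-t'K}\|_\infty\le C\theta+C\varepsilon t .$$
Fix $\theta$ small, then $t$ so large that $96/(\theta^2t)\le b_0^2/(8k_0)$, and then $\varepsilon_0$ small. We can arrange that the right side above is at most $1/4$, that $|\omega|t\le1$, and that (4) holds whenever $\mu t>1/4$.

Suppose $\mu t\le1/4$. Normalize an eigenvector so that $|f|\le f(x)=1$. Let $P,P'$ be the rows of $e^{-tK},e^{-t'K}$ indexed by $x$. They are nonnegative with sums at most one. Since $\sum_yP(y)f(y)=e^{-\lambda t}$, we have $\sum_y P(y)\ge3/4$ and
$$\sum_yP(y)\,|e^{-\mathrm i\omega t}-f(y)|^2\le2-2e^{-\mu t}\le2\mu t.$$
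The last estimate also holds for $P',t'$. As $\sum_y\min(P,P')\ge1/2$, it follows that
$$(\theta t\omega/2)^2\le|e^{-\mathrm i\omega t}-e^{-\mathrm i\omega t'}|^2\le24\mu t.$$
This proves (4).

Now let $s=-\alpha+\mathrm i\nu$ be a corresponding closed-loop eigenvalue with $\alpha\le b_0/4$. Then $k_0\mu=\nu^2+\alpha(b_0-\alpha)$ and $k_0\omega=-\nu(b_0-2\alpha)$. By (4), $\nu^2\le k_0\mu/2$, so $\alpha\ge k_0\mu/(2b_0)$. Thus $S\ge\min\{b_0/4,\ k_0\lambda_1/(2b_0)\}\ge c\lambda_1$. ∎

### B. Corrected coordinates

Let $L=\sum_ek_e\nabla_e$, which agrees with $-K$ in the interior of $\Lambda$. For the uniform design,
$$L=\Delta+\varepsilon\sigma\partial .$$
We extend $\sigma$, and any other function on $\Lambda$, to $\mathbb Z^D$ as follows. It is $n$-periodic in $x_1$, and invariant under reflection in the hyperplanes $x_d=-\frac12$ and $x_d=n-\frac12$ for $d\ge2$. Functions with these reflection symmetries are called *even*.

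The function $Lx_1=2\varepsilon\sigma$ changes sign. We will replace $x_1$ by a function $\Phi$ for which $L\Phi$ does not. Call $\Phi:\mathbb Z^D\to\mathbb R$ a *coordinate* if $\|\nabla(\Phi-x_1)\|_\infty\le1/2$.

**Lemma 2.** *There is $c_0>0$ such that the following hold for every coordinate $\Phi$.*

*(a) For the uniform design, if $\Phi$ is even and $L\Phi\ge v$ with $0<v\le1$, then $\lambda_1\ge cv^2$.*

*(b) For the uniform design, if $\Phi$ is even and $L\Phi\ge-c_0/n$, then $\lambda_1\ge cn^{-2}$.*

*(c) For any design, let $Q\subset\Lambda$ be a cube of side $w$ with a central site $z$. Put*
$$\Psi(x)=(\Phi(x)-\Phi(z),\,x_2-z_2,\dots,x_D-z_D).$$
*If $\Psi\cdot L\Psi\le1$ in the interior of $Q$, then $\lambda_1\le Cw^{-2}$.*

*Proof.* Suppose $\varphi$ is even, and is positive and decreasing in $x_1$ on $\Lambda$ and its neighbors. Then $K\varphi\ge-L\varphi$ on $\Lambda$. Indeed, the terms of $-L\varphi$ omitted at the side faces vanish, those omitted at $x_1=0$ are negative, and setting the reference values to zero increases the sum.

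(a) For $\varphi=e^{-\alpha\Phi}$ with $0<\alpha\le1$, Taylor's formula gives $-L\varphi\ge(\alpha v-C\alpha^2)\varphi$. Take $\alpha=cv$.

(b) Add a constant to $\Phi$ so that $0\le\Phi\le C_0n$ on $\Lambda$ and its neighbors. Take $\varphi=2C_0^2n^2-\Phi^2$ and $c_0=1/(8C_0)$. Then
$$-L\varphi=2\Phi L\Phi+\sum_ek_e(\nabla_e\Phi)^2\ge-\tfrac14+\tfrac12\ge cn^{-2}\varphi .$$

(c) We may assume that $w$ is large. Put $\rho=w/(12D)$, $g=1-|\Psi|^2/\rho^2$ and $f=(g_+)^2$. The set $\{g>0\}$ lies within distance $w/4$ of $z$ in the maximum norm. On this set $Lg\ge-C\rho^{-2}$, and
$$Lf\ge2gLg+\sum_ek_e\big((\nabla_eg)_+\big)^2 .$$
A step along the axis of the largest component of $\Psi$, toward zero, reduces $|\Psi|^2$ by at least $|\Psi|_\infty-3$. Where $g\le1/2$, this step raises $g$ by at least $c/\rho$. Therefore
$$Lf\ge\rho^{-2}\big(-Cg+c\,\mathbf 1_{\{g\le1/2\}}\big)\ge-C'\rho^{-2}f ,$$
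and the second Perron–Frobenius test applies. ∎

## IV. Upper bounds on the stability margin

By Lemma 1, it suffices to bound $\lambda_1$.

*Proof of the upper bounds in Theorem 1.* Fix a design and a cube $Q$ of side $w$, and take $\Phi=x_1$ in Lemma 2(c). Changing $\sigma_x^d$ reverses the sign of $Lx_d=k_{e_d}(x)-k_{-e_d}(x)$. Hence some pattern on $Q$ makes $(x-z)\cdot Lx\le0$ in its interior. This pattern forces $\lambda_1\le Cw^{-2}$, whatever the other signs are.

For (b), take $w=\lfloor M^{1/D}\rfloor$.

For (a), the pattern has probability at least $((1-m)/2)^{Dw^D}$. This is at least $N^{-1/2}$ for $w=\lfloor c_m(\log N)^{1/D}\rfloor$. There are at least $cN/\log N$ disjoint cubes, so w.h.p. one of them carries its pattern. ∎

*Proof of Proposition 1.* In coordinates centered at an interior site, consider the block $|x_1|<h$, $|x_d|<w$ for $d\ge2$. Suppose that $\sigma_x=-\operatorname{sign}x_1$ in the block when $x_1\ne0$. Let $\varrho=(1+\varepsilon)/(1-\varepsilon)$ and set
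$$f(x)=(\varrho^h-\varrho^{|x_1|})\prod_{d\ge2}\cos\frac{\pi x_d}{2w}$$
in the block, with $f=0$ outside. The first factor is annihilated by $L$ except at $x_1=0$, where $-L$ gives $2(\varrho-1)$. Thus
$$\lambda_1\le2\varrho^{1-h}+C(D-1)w^{-2}.$$
As in the preceding proof, such a block occurs w.h.p. if its volume is at most $c\log N$. For $D=1$, take $h\asymp\log N$. For $D\ge2$, take $h=\lceil2\log w/\log\varrho\rceil$ and $w^{D-1}\asymp\log N/\log\log N$. ∎

*Proof of Theorem 3.* Define $a_0=1$ and $a_x=a_{x-1}k_{e_1}(x)/k_{-e_1}(x)$. The weights $a_x/k_{e_1}(x)$ symmetrize $K$, so for every nonzero $f$ with $f(n)=0$,
$$\lambda_1\le\frac32\,\frac{\sum_xa_x(f(x+1)-f(x))^2}{\sum_xa_xf(x)^2}.$$

Take consecutive intervals $I_1,\dots,I_4$ of length $w$, and let $g_j$ be the geometric mean of $a_x$ over $I_j$. Let $f$ rise from $0$ to $1$ across the edges $(x,x+1)$ with $x\in I_1$, and fall to $0$ across those with $x\in I_4$, with increments proportional to $1/a_x$. By the inequality of means, the numerator is at most $(g_1+g_4)/w$ and the denominator is at least $w(g_2+g_3)$. So $\lambda_1\le3/(2w^2)$ on the event
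$$E=\{g_1\le g_2,\ g_4\le g_3\}.$$

The quantities $\log(g_2/g_1)$ and $\log(g_3/g_4)$ are linear forms in disjoint sets of signs. For unbiased signs, therefore, $\mathbb P_0(E)\ge1/4$. For signs of mean $m$, Cauchy–Schwarz gives
$$\mathbb P_0(E)^2\le\mathbb P_m(E)\,(1-m^2)^{-4w}.$$
With $w=\lceil\log N/(32m^2)\rceil$, this yields $\mathbb P_m(E)\ge cN^{-1/4}$. There are at least $cN^{1/3}/\log N$ disjoint blocks of length $4w$, so w.h.p. the event occurs in one of them. ∎

## V. Mistuning-based control design with orientation errors

### A. Resolvent estimates

Consider the uniform design. For $l\ge1$, let $G_l=(l^{-2}-L)^{-1}$ act on bounded functions on $\mathbb Z^D$. This operator preserves positivity, periodicity and evenness, and $G_l1=l^2$. Our candidate coordinate at scale $l$ is

$$\Phi_l=x_1+u_l,\qquad u_l=G_l(2\varepsilon\sigma),\qquad\text{for which}\quad L\Phi_l=l^{-2}u_l. \tag{5}$$

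Superscripts will indicate the pattern. Subtracting the equations for two patterns gives

$$u_l^\sigma-u_l^{\sigma'}=G_l^\sigma\big[\varepsilon(\sigma-\sigma')\,\partial\Phi_l^{\sigma'}\big]. \tag{6}$$

Set $q=\max\{2,2D/3\}$ and $\gamma=1-D/q$. Thus $\gamma=\frac12,\ 0,\ -\frac12$ for $D=1$, $D=2$ and $D\ge3$, respectively. Define
$$\|f\|_{q,l}=\sup_z\Big(l^{-D}\sum_{|x-z|_\infty\le l}|f(x)|^q\Big)^{1/q}.$$

The next lemma says that a single good coordinate makes $G_l$ as regular as the resolvent of the Laplacian, even when $\varepsilon l$ is large. It is proved in the Appendix.

**Lemma 3.** *There are $\delta\in(0,1/4]$ and $C$, depending only on $D$, with the following property. Suppose that $\varepsilon\le\delta$ and that some $\Phi$ satisfies $\|\nabla(\Phi-x_1)\|_\infty\le\delta$ and $\|L\Phi\|_\infty\le\delta/l$. Then, for all bounded $f$,*

$$\|G_lf\|_\infty\le Cl^2\|f\|_{q,l},\qquad\|\nabla G_lf\|_\infty\le Cl\|f\|_\infty. \tag{7}$$

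For $y\in\Lambda$, let $G_l(\cdot,y)$ be $G_l$ applied to the extended indicator of $y$. Write $|\cdot|_q$ for the norm of $\ell^q(\Lambda)$, and let $1/q+1/q'=1$. If $l\le n$, a cube of radius $l$ contains a bounded number of copies of each site. So (7) and duality give

$$|G_l(x,\cdot)|_{q'}\le Cl^{2-D/q}=Cl^{1+\gamma}. \tag{8}$$

*Proof of the lower bound in Theorem 1(b).* Let $l=A M^{1/D}$ with $A$ a large constant. If $l>n$, take $\varepsilon=0$ and apply Lemmas 1 and 2(b) with $\Phi=x_1$.

Otherwise take $\varepsilon=c/l$ with $c$ small. Lemma 3 applies with $\Phi=x_1$, and gives $\|\nabla u_l\|_\infty\le C\varepsilon l\le1/2$. By (8) and Hölder's inequality,
$$u_l=2\varepsilon\big(l^2-2G_l\mathbf 1_{\{\sigma=-1\}}\big)\ge2\varepsilon l^2\big(1-CA^{-D/q}\big)\ge\varepsilon l^2 .$$
Hence $L\Phi_l\ge\varepsilon$. Lemmas 1 and 2(a) give $S\ge c\varepsilon^2\asymp M^{-2/D}$. ∎

### B. A corrected coordinate for random errors

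When $m$ is small, the mean drift matters only at the scale $1/(m\varepsilon)$. This lies far beyond the scale $1/\varepsilon$ up to which $x_1$ itself can be used in Lemma 3. We reach it by doubling. Put
$$r=(\log N)^{1/D},\qquad l_j=2^jr,\qquad\beta_j=\varepsilon r\,2^{\gamma j}.$$

**Theorem 4.** *There are $c_1,C_1>0$, depending only on $D$, with the following property. Let $R=l_J\le n$ and $\Gamma=\sum_{j=0}^J\beta_j$. If $m\varepsilon R+\Gamma\le c_1$, then w.h.p. $\Phi_R$ is an even coordinate and*

$$m\varepsilon-C_1\Gamma/R\ \le\ L\Phi_R\ \le\ 3m\varepsilon+C_1\Gamma/R. \tag{9}$$

*Proof.* Generate $\sigma$ in two stages. First draw independent unbiased signs $\tau$. Then change each negative sign to $+1$ independently with probability $m$. In this proof, $G_j,u_j,\Phi_j$ denote $G_{l_j},u_{l_j},\Phi_{l_j}$ for the pattern $\tau$, and $\|\cdot\|$ is the maximum norm.

For a constant $A\ge2$ to be chosen, define the events
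$$E_j=\{\|u_i\|\le A\beta_il_i\ \text{ for all } 0\le i\le j\}.$$
The event $E_0$ is certain, since $\|u_0\|\le2\varepsilon r^2$. In Steps 1 and 2, the constants $C$ do not depend on $A$. We choose $c_1$ after $A$.

*Step 1: Regularity at the next scale.* The resolvent identity reads $G_{i+1}-G_i=\frac34l_i^{-2}G_{i+1}G_i$. So if (7) holds at the scales $l_0,\dots,l_k$, then

$$\|\nabla G_kf\|\le Cr\|f\|+C\sum_{i<k}l_i^{-1}\|G_if\|. \tag{10}$$

We claim that on $E_j$, for every $k\le\min\{j+1,J\}$,

$$\text{(7) holds at scale } l_k,\qquad\text{and}\qquad\|\nabla u_k\|\le CA\Gamma\le\delta. \tag{11}$$

We use induction on $k$. For $k=0$, apply Lemma 3 with $\Phi=x_1$, noting that $2\varepsilon r\le2\Gamma\le\delta$. For $k\ge1$, apply it with $\Phi=\Phi_{k-1}$. The gradient hypothesis holds by induction, and (5) gives
$$\|L^\tau\Phi_{k-1}\|\le2A\beta_{k-1}/l_k\le\delta/l_k.$$
In both cases, (10) with $f=2\varepsilon\tau$ gives the bound on $\nabla u_k$.

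*Step 2: Concentration at the next scale.* Suppose (8) holds at scale $l_k$, and fix $x$. Split the vector $a=G_k(x,\cdot)$ as $a'+a''$, where $a'$ keeps the entries that exceed $\vartheta=|a|_{q'}(\log N)^{-1/q'}$. Since $1<q'\le2$, we have $|a'|_1\le|a|_{q'}^{q'}\vartheta^{1-q'}$ and $|a''|_2^2\le|a|_{q'}^{q'}\vartheta^{2-q'}$. Therefore

$$\varepsilon\big(|a'|_1+\sqrt{\log N}\,|a''|_2\big)\le2\varepsilon|a|_{q'}(\log N)^{1/q}\le C\beta_kl_k. \tag{12}$$

Talagrand's inequality [13, Theorem 4.1.1] states that, for a product measure and any event $\mathcal A$,
$$\mathbb P(\mathcal A)\,\mathbb P\big(d(\tau,\mathcal A)\ge t\big)\le e^{-t^2/4},\qquad\text{where}\quad d(\tau,\mathcal A)=\sup_{\alpha\ge0,\ |\alpha|_2=1}\ \min_{\tau'\in\mathcal A}\ \sum_{y:\,\tau_y\ne\tau'_y}\alpha_y .$$

Let $j<J$ and suppose that $\mathbb P(E_j)\ge1/2$. Fix $x\in\Lambda$ and take
$$\mathcal A=E_j\cap\{u_{j+1}(x)\le0\}.$$
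Reflect the first axis about $x$ and negate all signs. This map preserves the law of the periodically extended pattern $\tau$. It preserves $E_j$, and it negates $u_{j+1}(x)$. Hence $\mathbb P(\mathcal A)\ge1/4$.

For $\tau\in E_j$ and $\tau'\in\mathcal A$, (11) gives $|\partial\Phi_{j+1}^{\tau'}|\le3$. By (6),
$$u_{j+1}^\tau(x)\le6\varepsilon\sum_{y:\,\tau_y\ne\tau'_y}G_{j+1}^\tau(x,y).$$
The weights on the right do not depend on $\tau'$. Minimizing over $\tau'$ therefore gives
$$u_{j+1}^\tau(x)\le6\varepsilon\big(|a'|_1+|a''|_2\,d(\tau,\mathcal A)\big).$$

Outside an event of probability $4N^{-4}$, we have $d(\tau,\mathcal A)\le4\sqrt{\log N}$. Then (12) gives $u_{j+1}(x)\le C\beta_{j+1}l_{j+1}$. Fix $A$ to be at least this $C$. The same argument applies to $-u_{j+1}(x)$, and a union bound over $x\in\Lambda$ gives
$$\mathbb P(E_j\setminus E_{j+1})\le8N^{-3}.$$
Since $J\le\log_2n$, induction yields $\mathbb P(E_J)\ge1-8JN^{-3}$.

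*Step 3: Adding the bias.* Condition on $\tau\in E_J$. The variables $\zeta_y=\sigma_y-\tau_y\in\{0,2\}$ are independent, with means $m(1-\tau_y)$. So $\varepsilon G_j\zeta(x)$ has mean $m\varepsilon l_j^2-mu_j(x)/2$. Bound the contribution of $a'$ directly and that of $a''$ by Hoeffding's inequality. By (12),

$$\|\varepsilon G_j\zeta-m\varepsilon l_j^2\|\le C\beta_jl_j\qquad(0\le j\le J) \tag{13}$$

outside an event of conditional probability $2(J+1)N^{-3}$.

Let $\Phi=\Phi_R^\sigma$ and $v=u_R^\sigma-u_J$. By (6), $v=G_J[\varepsilon\zeta\,\partial\Phi]$. Since $\zeta\ge0$,
$$|G_j[\varepsilon\zeta\,\partial\Phi]|\le\|\partial\Phi\|\,\varepsilon G_j\zeta.$$
Together with (10), (11) and (13), this gives
$$\|\nabla v\|\le C(m\varepsilon R+\Gamma)\,\|\partial\Phi\|\le Cc_1\,(3+2\|\nabla v\|).$$
The function $v$ is bounded, so $\|\nabla v\|\le1/4$ when $c_1$ is small. Hence $\Phi$ is a coordinate, and $1\le\partial\Phi\le3$. It follows that
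$$\varepsilon G_J\zeta\le v\le3\varepsilon G_J\zeta .$$
Finally, $L^\sigma\Phi=R^{-2}(u_J+v)$. So (9) follows from (13) and the definition of $E_J$. ∎

### C. Stability margin of the uniform design

*Proof of Theorem 2.* For $\varepsilon=0$, apply Lemmas 1 and 2(b),(c) with $\Phi=x_1$. Let $\varepsilon>0$.

Fix a small $\eta>0$ depending only on $D$, and let $R$ be the largest $l_J$ not exceeding $\min\{n,\ \eta/(m\varepsilon)\}$. Such a scale exists if $c_*\le\eta$, and
$$R^{-2}\asymp n^{-2}+(m\varepsilon)^2.$$

Put $a=\varepsilon r$. Then $a\le c_*\kappa_D(m)$ and $2^J\le1/(am)$, so
$$\Gamma\le C\sqrt{a/m}\ \ (D=1),\qquad\Gamma\le Ca\Big(1+\log\frac1{am}\Big)\ \ (D=2),\qquad\Gamma\le Ca\ \ (D\ge3).$$
In each case $\Gamma\le C\sqrt{c_*}$. Choose $c_*\le\varepsilon_0$ so small that Theorem 4 applies and $C_1\Gamma\le\eta/4$. Then w.h.p. (9) holds, and $|L\Phi_R|\le4\eta/R$.

For the upper bound, apply Lemma 2(c) to a cube of side $\lfloor R\rfloor$. There $\Psi\cdot L\Psi\le C\eta\le1$, so $\lambda_1\le CR^{-2}$.

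For the lower bound there are two cases.

- If $\eta/(m\varepsilon)\le n$, then $m\varepsilon R>\eta/2$. So (9) gives $L\Phi_R\ge m\varepsilon/2$, and Lemma 2(a) applies.
- Otherwise $R>n/2$. So $L\Phi_R\ge-8\eta/n\ge-c_0/n$, and Lemma 2(b) applies.

In both cases $\lambda_1\ge cR^{-2}$. Lemma 1 completes the proof. ∎

Taking equality in (2) proves Corollary 1 and the lower bound in Theorem 1(a).

## VI. Discussion

### A. Comparison to earlier work

With exact orientation, the guarantee of [3] improves as the amplitude grows. With errors, a larger amplitude also deepens the traps formed by misoriented vehicles. Proposition 1 shows that at fixed amplitude a thin slab of them is enough to produce a slow mode. The amplitude in Theorem 1(a) is the reciprocal of the side of the largest cube on which chance can produce an arbitrary pattern.

In [1], a higher dimension helps by shortening the distance to the reference face. For the error-free design of [3], the size-independent lower bound is the same in every dimension. Under orientation errors the dimension matters again, because the errors average out over $l^D$ vehicles at scale $l$. The fluctuations $\beta_j$ grow with the scale for $D=1$, stay constant for $D=2$, and are summable for $D\ge3$.

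### B. Scope of the results

For fixed reliability and for arbitrary errors, the orders obtained are optimal among the designs of Definition 1 in every dimension. As $m\to0$, optimality over designs is proved only for $D=1$, in the range of Theorem 3. For $D\ge2$, Theorem 2 gives the exact order within the range (2), but a larger amplitude or a different design might improve Corollary 1. We do not prove that Proposition 1 is tight.

The upper bounds concern the static law (1). They do not cover protocols in which vehicles communicate to repair their orientation. None of the results addresses transients or disturbance amplification.

## VII. Conclusion

Mistuning of a lattice formation does not require exact orientation. Under independent errors of any fixed probability in $(0,1/2)$, a suitably small uniform mistuning gives a margin of order $(\log N)^{-2/D}$, and no position gains within 50% of nominal give a better order. For $D\ge3$, mistuning still improves on symmetric control when each vehicle's advantage over a coin toss is only somewhat larger than $(\log N/N)^{1/D}$. The optimal dependence on that advantage for $D\ge2$ remains open.

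## Appendix

*Proof of Lemma 3.* Let $p\in\{q,2D\}$ and write $\|\cdot\|=\|\cdot\|_{p,l}$. For fixed $l$, this is a complete, translation-invariant norm on bounded functions. We construct an approximate inverse of $l^{-2}-L$ by solving the unperturbed equation in the coordinate $\Phi$.

*Step 1: The unperturbed equation.* Let
$$W=(l^{-2}-\Delta)^{-1}g=\int_0^\infty e^{-t/l^2}e^{t\Delta}g\,dt.$$
Then

$$l^{-2}\|W\|+l^{-1}\|\nabla W\|+\|\nabla^2W\|\le C\|g\|. \tag{14}$$

The first two terms are bounded using contractivity of $e^{t\Delta}$ and (3). For the third, the discrete Riesz transforms $\nabla_e(-\Delta)^{-1/2}$ are bounded on $\ell^p(\mathbb Z^D)$ for $2\le p<\infty$ [15]. So $\|\nabla^2F\|_{\ell^p}\le C\|\Delta F\|_{\ell^p}$ for finitely supported $F$. Apply this to $W$ times a smooth cutoff at scale $l$, and use $\Delta W=l^{-2}W-g$.

Tile $\mathbb Z^D$ by cubes of side $\lceil l\rceil$. By unimodality, the maxima of the heat kernel over these cubes sum to at most $C(l^{-1}+t^{-1/2})^D$. Jensen's inequality then gives
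$$\|e^{t\Delta}g\|_\infty\le C(1+l/\sqrt t)^{D/p}\|g\|.$$
Integrating in $t$, and using (3) for the gradient, yields

$$\|W\|_\infty\le Cl^2\|g\|\quad(p>D/2),\qquad\|\nabla W\|_\infty\le Cl\|g\|\quad(p>D). \tag{15}$$

These two bounds also hold if the integral is truncated.

*Step 2: Smoothing the data.* Let $\rho\ge1$ be a constant to be chosen. Given $f$, put
$$V=\int_0^{\rho^2}e^{-t/l^2}e^{t\Delta}f\,dt,\qquad f_1=e^{-\rho^2/l^2}e^{\rho^2\Delta}f.$$
Then $\|f_1\|\le\|f\|$ and $(l^{-2}-\Delta)V=f-f_1$. By (3),

$$\|(l^{-2}-L)V-(f-f_1)\|\le C\delta\rho\|f\|,\qquad\|\nabla f_1\|\le C\rho^{-1}\|f\|. \tag{16}$$

*Step 3: Changing coordinates.* Let $\Theta(x)=(\Phi(x),x_2,\dots,x_D)$. Along each line parallel to $e_1$, the increments of $\Phi$ lie in $[1/2,3/2]$. For $y\in\mathbb Z^D$, let $x(y)$ be a site on the same line that minimizes $|\Phi(x)-y_1|$.

The maps $\Theta$ and $y\mapsto x(y)$ send cubes of radius $l$ into cubes of radius $Cl$. Under either map, a unit cube has a bounded number of preimages. Hence $g(y)=f_1(x(y))$ satisfies $\|g\|\le C\|f\|$. Let $W=(l^{-2}-\Delta)^{-1}g$.

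Extend $W$ to real values of its first argument by
$$\widetilde W(s,x_2,\dots,x_D)=\sum_{j\in\mathbb Z}\chi(s-j)\,W(j,x_2,\dots,x_D),$$
where $\chi$ is the centered cubic B-spline. Extend $g$ in the same way. For $k=0,1,2$, the $k$-th derivative of $\widetilde W$ in $s$ is a convex combination of nearby $k$-th differences of $W$. The extension commutes with lattice shifts, so $(l^{-2}-\Delta)\widetilde W=\tilde g$.

Let $U=\widetilde W\circ\Theta$, and write $\widetilde W'$ for the derivative in $s$. Let $M_k(x)$ be the maximum of $|\nabla^kW|$ within distance $6$ of $\Theta(x)$. By (14),
$$l^{-1}\|M_1\|+\|M_2\|\le C\|f\|.$$

Put $u=\Phi-x_1$, so that $\Theta(x+e)=\Theta(x)+e+(\nabla_eu(x))\,e_1$. The mean value theorem gives
$$U(x+e)=\widetilde W(\Theta(x)+e)+\nabla_eu(x)\,\widetilde W'(\Theta(x))+O(\delta M_2(x)).$$
Also $(\partial\widetilde W)\circ\Theta=2\widetilde W'\circ\Theta+O(M_2)$. Sum over $e$ with weights $k_e$, and use $L\Phi=2\varepsilon\sigma+Lu$ and $\varepsilon\le\delta$. This gives
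$$LU=(\Delta\widetilde W)\circ\Theta+(L\Phi)\,\widetilde W'\circ\Theta+O(\delta M_2).$$
Since $|L\Phi|\le\delta/l$, we obtain

$$\|(l^{-2}-L)U-\tilde g\circ\Theta\|\le C\delta\|f\|. \tag{17}$$

Moreover, $\tilde g(\Theta(x))$ is a convex combination of values of $f_1$ within distance $6$ of $x$. Therefore

$$\|\tilde g\circ\Theta-f_1\|\le C\|\nabla f_1\|\le C\rho^{-1}\|f\|. \tag{18}$$

*Step 4: Inversion.* The map $Tf=V+U$ is linear. By (16)–(18), the operator $E=I-(l^{-2}-L)T$ has norm at most $C(\rho^{-1}+\delta\rho)$. Choose $\rho$ large and then $\delta$ small, so that this is at most $1/2$ for both values of $p$. Then
$$G_l=T(I-E)^{-1},\qquad\|(I-E)^{-1}\|\le2.$$

We have $\|U\|_\infty\le\|W\|_\infty$ and $\|\nabla U\|_\infty\le C\|\nabla W\|_\infty$. So the bounds (15) hold for $T$, and hence for $G_l$. The choice $p=q$ gives the first estimate in (7). The choice $p=2D$ gives the second, because $\|f\|_{2D,l}\le C\|f\|_\infty$. ∎
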